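\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\rn}{\mathbb{R}^N}
\newcommand{\oo}{\Omega}
\newcommand{\G}{\Gamma}
\newcommand{\md}{\mathrm{D}}
\DeclareMathOperator{\mdiv}{div}
\DeclareMathOperator{\curl}{curl}
\newenvironment{pf}{\noindent{\bf Proof.}\;}{\hfill$\square$\par\medskip}

\begin{document}

\title{Shape Gradients for Navier--Stokes Flow\\ from One Energy Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}\; We give a short proof of the formulas of Gao, Ma
and Zhuang for the shape gradients of a tracking functional and a vorticity
functional in stationary Navier--Stokes flow, with nonhomogeneous Dirichlet
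data and an $L^2$ body force. The unperturbed solution is extended across the
boundary and compared with the perturbed solution on the perturbed domain. One
energy estimate yields the shape derivative of the state, and Green's formula
yields the gradients. The equations are not transported to a reference domain,
and no implicit function theorem or minimax theorem is used.\\[8pt]
\textbf{Keywords.}\; shape gradient; shape derivative; energy estimate; Piola
transformation; Navier--Stokes equations.\\[8pt]
\textbf{AMS subject classifications.}\; 35Q30, 49Q10, 49Q12.

\section{Introduction}
The subject of this paper is the dependence of a stationary viscous flow on the
domain that it fills. Descent methods for optimal design need the derivative of
a cost with respect to this domain, preferably as a boundary integral. Gao, Ma
and Zhuang \cite[Theorems 3.4 and 3.5]{gmz} obtained such formulas for two
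standard costs on $C^2$ domains. Once the state is known to be differentiable,
the formulas follow from an adjoint computation that goes back to Pironneau
\cite{piron}. The difficulty is to justify the differentiation.

The classical method transports the equations to a fixed domain and applies an
implicit function theorem; see \cite{hp,sz}, and \cite{bello} for the drag in
Navier--Stokes flow. The proof in \cite{gmz} is of this kind. It uses the Piola
transformation as in \cite{bz}, a weak implicit function theorem, and a
Lipschitz estimate for which it refers to work of Dziri. (The two minimax
derivations in \cite{gmz} are presented there as formal.) The rearrangement
method of Ito, Kunisch and Peichl \cite{ikp}, see also \cite{kk}, and the
averaged adjoint method \cite{ls} avoid the derivative of the state. They still
require the transported equation, its derivative in the deformation parameter,
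and a continuity result for the transported state or adjoint state. They then
give a volume integral that has to be converted to boundary form. For planar
flow there is also an embedding domain method of Slawig \cite{slawig}.

We show that the transported equation can be left out, so that only the
continuity estimate remains. The proof has three steps:
\begin{itemize}
\item[(i)] extend the unperturbed state to $\rn$ and subtract its equation from
the perturbed one, which leaves a residual vanishing on the unperturbed domain;
\item[(ii)] remove the boundary values of the difference and test the equation
with the result, which bounds the difference quotients in $H^1$;
\item[(iii)] identify their limit with compactly supported test functions, and
apply Green's formula.
\end{itemize}
The argument needs no estimate of the perturbed pressure and no regularity
theory on the perturbed domains. The force cancels in step (i), so it is never
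differentiated.

The ingredients have a history. Extending the exact solution and estimating the
residual in a boundary strip is a standard device for finite elements on curved
domains; see \cite{sf}, and \cite{mr} for perturbed domains. Taking weak limits
of bounded difference quotients is classical in shape calculus \cite{sz}. We
take the Piola transformation from \cite{bz,gmz}, but use it only to build
divergence free comparison fields, and our adjoint computation is that of
\cite{piron,gmz}. The closest work in spirit that we know is by Betz
\cite{betz}, who also avoids transporting the equation. She treats a scalar
semilinear problem in the plane with data in $L^p$, $p>2$, and compares the two
states on the intersection of the domains, using uniform H\"older bounds for
their gradients.

The plan is the following. Section \ref{sec2} fixes the setting and lists the
standard facts that we use. Section \ref{sec3} contains the whole proof of the
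shape derivative and shape gradient theorems \cite[Theorems 3.3--3.5]{gmz}.
Section \ref{sec4} is a supplement. It recovers the intermediate result
\cite[Theorem 3.2]{gmz} on $C^1$ domains, which the gradient formulas no longer
need.

\section{Preliminaries and statement of the problem}\label{sec2}
\subsection{The velocity method}
Let $\oo\subset\rn$, $N=2$ or $3$, be a bounded domain of class at least $C^1$,
with boundary $\G$ and outer normal $n$. We write $(\cdot,\cdot)$ and
$\|\cdot\|$ for the inner product and norm of $L^2(\rn)$, and $\|\cdot\|_k$ for
the norm of $H^k(\rn)$, for scalar, vector and matrix fields alike. The
parameter $t>0$ is small, and constants $C$ do not depend on it.

Let $\mathrm E^2$ be the space of velocities
$V\in C([0,\varepsilon];C^2_c(\rn;\rn))$. Let $T_t$ be the flow of $V$ and put
$\oo_t=T_t(\oo)$. We abbreviate $V(0)$ to $V$ and $V\cdot n$ to $V_n$. The map
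$t\mapsto T_t-\mathrm{Id}$ is $C^1$ with values in $C^2$, see \cite{dz}. Hence,
in the uniform $C^1$ norm,
\begin{equation}\label{B}
\gamma_t:=\det\md T_t=1+t\mdiv V+o(t),\qquad
B_t:=\gamma_t^{-1}\md T_t=\mathrm I+tM+o(t),
\end{equation}
where $M:=\md V-(\mdiv V)\mathrm I$. A functional $J$ has the {\bf shape
gradient} $\nabla J$ at $\oo$ if, for every $V\in\mathrm E^2$,
\[
\mathrm dJ(\oo;V):=\lim_{t\searrow0}\frac{J(\oo_t)-J(\oo)}t
=\int_\G\nabla J\cdot V\ds .
\]

Let $k\in\{0,1\}$ and $1\le\rho<\infty$. The operators
$\phi\mapsto\phi\circ T_t^{\pm1}$ are uniformly bounded on $W^{k,\rho}(\rn)$,
and strongly continuous in $t$ by density of $C_c^\infty$. For
$\phi\in W^{k+1,\rho}(\rn)$ we have
$\phi\circ T_t-\phi=\int_0^t(\md\phi\,V(s))\circ T_s\ds$, and therefore
\begin{equation}\label{comp}
\|\phi\circ T_t-\phi\|_{W^{k,\rho}}\le Ct\|\phi\|_{W^{k+1,\rho}},\qquad
\frac{\phi\circ T_t-\phi}t\to\md\phi\,V\quad\text{in }W^{k,\rho}.
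\end{equation}
In particular, for a fixed $\phi\in W^{1,1}(\rn)$ the integral
$\int_{\oo_t}\phi=\int_\oo\gamma_t\,\phi\circ T_t$ has derivative
$\int_\oo\mdiv(\phi V)$ at $t=0$. This is Hadamard's formula
\begin{equation}\label{had}
\int_{\oo_t}\phi\dx=\int_\oo\phi\dx+t\int_\G\phi\,V_n\ds+o(t).
\end{equation}

\subsection{The state equation and the cost functionals}
Let $\alpha>0$, $f\in L^2(\rn)^N$, $y_d\in H^1(\rn)^N$, and $g\in H^2(\rn)^N$
with $\mdiv g=0$. (In \cite{gmz}, $g\in H^{5/2}$.) The state $(y,p)$ solves
\begin{equation}\label{ns}
-\alpha\Delta y+\md y\,y+\nabla p=f,\quad\mdiv y=0\quad\text{in }\oo,
\qquad y=g\quad\text{on }\G,
\end{equation}
and the costs are
\[
J_1(\oo)=\frac12\int_\oo|y-y_d|^2\dx,\qquad
J_2(\oo)=\frac\alpha2\int_\oo|\curl y|^2\dx .
\]
For $N=2$, curls and vector products are taken by viewing planar fields as
fields on $\mathbb R^3$ independent of $x_3$.

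Put $X_t=\{w\in H^1_0(\oo_t)^N:\mdiv w=0\}$ and $X=X_0$. \emph{Elements of these
spaces are always extended by zero.} A state on $\oo_t$ is a field
$y_t\in H^1(\oo_t)^N$ with $y_t-g|_{\oo_t}\in X_t$ and
\begin{equation}\label{weak}
\alpha(\md y_t,\md w)+(\md y_t\,y_t,w)=(f,w)\qquad\forall w\in X_t .
\end{equation}
Trilinear terms are bounded by H\"older's inequality and $H^1\subset L^4$. We
shall use the identity $(\md w\,Y,w)=0$, valid for $w\in X_t$ when $Y\in H^1$ is
divergence free in $\oo_t$. Define
\[
a(z,w):=\alpha(\md z,\md w)+(\md z\,y+\md y\,z,w),\qquad
Q_Y(w):=\alpha\|\md w\|^2+(\md Y\,w,w).
\]

The setting of \cite{gmz} is the uniqueness regime, in which $\alpha$ is large
and $\|g\|_1$ is small. We assume only two consequences of it: a state $y_t$
exists for small $t\ge0$, and $y=y_0$ satisfies, for some $\kappa>0$,
\begin{equation}\label{H}
a(w,w)=Q_y(w)\ge\kappa\|w\|_1^2\qquad\forall w\in X .
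\end{equation}
To check these, test \eqref{weak} with $y_t-g$. This gives
\[
(\alpha-c\|g\|_1)\,\|\md(y_t-g)\|_{L^2(\oo_t)}
\le c\|f\|+\alpha\|g\|_1+c\|g\|_1^2,
\]
where $c$ depends only on a ball containing the domains. If $\alpha>c\|g\|_1$,
this bound gives existence by Galerkin's method \cite[Ch.~II, \S1]{temam}. It
also keeps $\|\md y\|_{L^2(\oo)}$ bounded as $\alpha\to\infty$, so \eqref{H}
holds for large $\alpha$. In what follows $y_t$ may be any state on $\oo_t$.

We use the following textbook facts about the fixed domain $\oo$; see
\cite[Ch.~I, \S\S1--2]{temam} and \cite[Ch.~III--IV]{galdi}.
\begin{theorem}\label{std}
The divergence free fields in $C_c^\infty(\oo)^N$ are dense in $X$, and an
element of $H^{-1}(\oo)^N$ that vanishes on $X$ is the gradient of a function in
$L^2(\oo)$. If $\oo$ is of class $C^2$, $\rho\in\{3/2,2\}$, and
$(v,q)\in X\times L^2(\oo)$ satisfies $-\Delta v+\nabla q\in L^\rho(\oo)^N$, then
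$(v,q)\in W^{2,\rho}(\oo)^N\times W^{1,\rho}(\oo)$.
\end{theorem}
On a $C^2$ domain we apply this to $y-g$, first with $\rho=3/2$, which gives
$\md y\in L^3$ and so $\md y\,y\in L^2$, and then with $\rho=2$. Thus
$(y,p)\in H^2(\oo)^N\times H^1(\oo)$.

\section{State extension approach}\label{sec3}
We first record how far the Piola transformation moves a field. We then compare
the two states on $\oo_t$, and finally compute the gradients.

\subsection{Piola transformation}
Set
\[
\Psi_tw:=(B_tw)\circ T_t^{-1},\qquad Lw:=Mw-\md w\,V .
\]
The values of $\Psi_tw$ in $\oo_t$ depend only on those of $w$ in $\oo$.

\begin{lemma}\label{piola}
\begin{itemize}
\item[(a)] $\Psi_t$ maps $X$ onto $X_t$, and $\|\Psi_tw\|_1=(1+O(t))\|w\|_1$
uniformly in $w\in H^1(\rn)^N$.
\item[(b)] For $k\in\{0,1\}$ and $w\in H^{k+1}(\rn)^N$,
\[
\|\Psi_tw-w\|_k\le Ct\|w\|_{k+1},\qquad
(\Psi_tw-w)/t\to Lw\quad\text{in }H^k .
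\]
\item[(c)] For fixed $Y\in H^1(\rn)^N$ and all $w\in H^1(\rn)^N$,
\[
|Q_Y(\Psi_tw)-Q_Y(w)|\le Ct^{1/4}\|w\|_1^2 .
\]
\end{itemize}
\end{lemma}
\begin{pf}
The chain rule, \eqref{B} and a change of variables give
\begin{equation}\label{norm}
\|\Psi_tw\|=(1+O(t))\|w\|,\qquad\|\md\Psi_tw\|=\|\md w\|+O(t)\|w\|_1,
\end{equation}
as well as $(\Psi_tw,\nabla\phi)=(w,\nabla(\phi\circ T_t))$ for
$\phi\in C^1_c(\rn)$. So $\Psi_t$ and its inverse preserve zero divergence.
They also preserve zero boundary values, which proves (a). Part (b) follows from
\eqref{B}, \eqref{comp} and
\[
\Psi_tw-w=\big[(B_t-\mathrm I)w-(w\circ T_t-w)\big]\circ T_t^{-1}.
\]
Interpolation between $L^2$ and $L^6$ now gives
$\|\Psi_tw-w\|_{L^4}\le Ct^{1/4}\|w\|_1$. With \eqref{norm} this proves (c).
\end{pf}

\subsection{Shape derivative}
For the rest of this section $\oo$ is of class $C^2$. Fix any extensions
$y\in H^2(\rn)^N$ and $p\in H^1(\rn)$ of the state; the extension of $y$ need
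not be divergence free. Put
\[
u:=y-g\in H^2(\rn)^N,\qquad
r:=f+\alpha\Delta y-\md y\,y-\nabla p\in L^2(\rn)^N .
\]
Then $r=0$ in $\oo$. Since $u=0$ on $\G$, its tangential derivatives vanish
there, and so
\begin{equation}\label{bdry}
\md u\,V=(\md u\,n)V_n,\qquad(\md u\,n)\cdot n=\mdiv u=0\qquad\text{on }\G .
\end{equation}

\begin{theorem}\label{shape}
The quotients $(y_t-y)/t$, defined on $\oo_t$, have extensions $z_t$ that
converge weakly in $H^1(\rn)^N$ as $t\searrow0$. The restriction of the limit to
$\oo$ is the {\bf shape derivative} $y'$. It is the unique field in $H^1(\oo)^N$
that satisfies, with some $p'\in L^2(\oo)$,
\begin{equation}\label{lin}
\left\{\begin{array}{ll}
-\alpha\Delta y'+\md y'\,y+\md y\,y'+\nabla p'=0&\quad\text{in }\oo,\\
\mdiv y'=0&\quad\text{in }\oo,\\
y'=(\md(g-y)\,n)V_n&\quad\text{on }\G .
\end{array}\right.
\end{equation}
\end{theorem}
\begin{pf}
\emph{Subtraction.} Let $w_t\in X$ be equal to $\Psi_t^{-1}(y_t-g)-u$ in $\oo$,
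and set
\[
d_t:=\Psi_tw_t\in X_t,\qquad\ell_t:=\Psi_tu-u,\qquad e_t:=d_t+\ell_t .
\]
Then $e_t\in H^1(\rn)^N$ and $e_t=y_t-y$ in $\oo_t$. Lemma \ref{piola}(b) gives
\begin{equation}\label{small}
\ell_t/t\to Lu\quad\text{in }H^1,\qquad\|d_t-w_t\|\le Ct\|w_t\|_1 .
\end{equation}
Multiply the definition of $r$ by $w\in X_t$, integrate by parts, and eliminate
$(f,w)$ by \eqref{weak}. The result is
\begin{equation}\label{diff}
\alpha(\md e_t,\md w)+(\md e_t\,y_t+\md y\,e_t,w)=(r,w)\qquad\forall w\in X_t .
\end{equation}

\emph{Energy estimate.} Take $w=d_t$. We have $(\md d_t\,y_t,d_t)=0$. We also
have $(r,w_t)=0$, because $r$ vanishes in $\oo$ and $w_t$ vanishes outside it.
Hence
\begin{equation}\label{energy}
Q_y(d_t)=(r,d_t-w_t)-\alpha(\md\ell_t,\md d_t)
-(\md\ell_t\,y_t+\md y\,\ell_t,d_t).
\end{equation}
On the left we use \eqref{H} and Lemma \ref{piola}(c). On the right we use
\eqref{small}, the bound $\|d_t\|_1\le C\|w_t\|_1$, and $y_t=y+\ell_t+d_t$. This
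gives
\[
(\kappa-Ct^{1/4})\|w_t\|_1^2\le Ct\,(1+\|w_t\|_1)\,\|w_t\|_1 .
\]
So $\|w_t\|_1\le Ct$ for small $t$.

\emph{The limit.} Every sequence $t\searrow0$ therefore has a subsequence along
which $w_t/t$ converges weakly to some $\dot w\in X$. By \eqref{small}, the
bounded family $d_t/t$ has the same weak limit in $H^1$. Thus
\[
z_t:=e_t/t\rightharpoonup z:=\dot w+Lu\quad\text{in }H^1(\rn)^N .
\]
On $\G$ we have $\dot w=u=0$, so $z=-(\md u\,n)V_n$ by \eqref{bdry}. Each compact
subset of $\oo$ lies in $\oo_t$ for small $t$, and there $\mdiv z_t=0$. Hence
$\mdiv z=0$ in $\oo$. For the same reason a divergence free
$\varphi\in C_c^\infty(\oo)^N$ is admissible in \eqref{diff} for small $t$. Since
$(r,\varphi)=0$, we get
\begin{equation}\label{local}
a(z_t,\varphi)+t\,(\md z_t\,z_t,\varphi)=0 .
\end{equation}
In the limit $a(z,\varphi)=0$. By Theorem \ref{std}, $a(z,\cdot)=0$ on $X$ and
$z|_\oo$ solves \eqref{lin}. Two solutions of \eqref{lin} differ by some $w\in X$
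with $a(w,w)=0$, so they coincide by \eqref{H}. Thus $\dot w$ and $z$ do not
depend on the subsequence, and the whole family converges.
\end{pf}

\subsection{Adjoint state and shape gradients}
For $h\in L^2(\oo)^N$ consider the adjoint system
\begin{equation}\label{adj}
\left\{\begin{array}{ll}
-\alpha\Delta v-\md v\,y+(\md y)^{\mathsf T}v+\nabla q=h&\quad\text{in }\oo,\\
\mdiv v=0&\quad\text{in }\oo,\\
v=0&\quad\text{on }\G .
\end{array}\right.
\end{equation}
Its weak form is $a(w,v)=(h,w)$ for all $w\in X$. By \eqref{H} and the
Lax--Milgram lemma it has exactly one solution $v\in X$. The lower order terms
are in $L^2$, because $y\in L^\infty$ and $\md y,v\in L^4$. So
$(v,q)\in H^2(\oo)^N\times H^1(\oo)$ by Theorem \ref{std}.

\begin{theorem}\label{main}
Let $\oo$ be of class $C^2$. Then $J_1$ and $J_2$ are shape differentiable at
$\oo$ for velocities in $\mathrm E^2$, and
\begin{align*}
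\nabla J_1&=\Big[\tfrac12|y-y_d|^2
+\alpha\,(\md(y-g)\,n)\cdot(\md v_1\,n)\Big]n,\\
\nabla J_2&=\alpha\Big[\tfrac12|\curl y|^2
+(\md(y-g)\,n)\cdot(\md v_2\,n-\curl y\wedge n)\Big]n,
\end{align*}
where $v_1$ and $v_2$ solve \eqref{adj} with $h=y-y_d$ and $h=-\alpha\Delta y$,
respectively.
\end{theorem}
\begin{pf}
Multiply \eqref{adj} by $y'$ and integrate by parts. We have $a(y',v)=0$, and
$y'\cdot n=0$ on $\G$ by \eqref{bdry}. Therefore
\begin{equation}\label{green}
\int_\oo h\cdot y'\dx=a(y',v)-\int_\G(\alpha\,\md v\,n-qn)\cdot y'\ds
=\alpha\int_\G(\md u\,n)\cdot(\md v\,n)\,V_n\ds .
\end{equation}
Inserting $y_t=y+tz_t$ in the first cost gives
\[
J_1(\oo_t)=\frac12\int_{\oo_t}|y-y_d|^2\dx
+t\int_{\oo_t}(y-y_d)\cdot z_t\dx+O(t^2).
\]
Formula \eqref{had} applies to the first integral. In the second, $z_t$ converges
weakly, and $1_{\oo_t}(y-y_d)\to1_\oo(y-y_d)$ in $L^2$ by dominated convergence.
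Hence
\[
\mathrm dJ_1(\oo;V)=\frac12\int_\G|y-y_d|^2V_n\ds+\int_\oo(y-y_d)\cdot y'\dx,
\]
and \eqref{green} gives the first formula. Since $\curl y\in H^1(\rn)$ and
$\curl z_t$ converges weakly in $L^2$, the same argument shows that
\[
\mathrm dJ_2(\oo;V)=\frac\alpha2\int_\G|\curl y|^2V_n\ds
+\alpha\int_\oo\curl y\cdot\curl y'\dx .
\]
In $\oo$ we have $\curl\curl y=-\Delta y$. So the last term equals
\[
\int_\oo(-\alpha\Delta y)\cdot y'\dx+\alpha\int_\G(\curl y\wedge n)\cdot y'\ds .
\]
Now \eqref{green} and the boundary condition in \eqref{lin} give the second
formula.
\end{pf}

This completes the proof of the gradient formulas. The identity \eqref{energy}
also gives two improvements.

\begin{rem}\rm
The convergence of $z_t$ is strong. Divide \eqref{energy} by $t^2$. The first
term on the right is then bounded in modulus by
$C\|r\|_{L^2(\oo_t\setminus\oo)}$, which tends to zero. Hence
$Q_y(d_t/t)\to-a(Lu,\dot w)=a(\dot w,\dot w)=Q_y(\dot w)$. By Rellich's theorem
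$d_t/t\to\dot w$ in $L^2\cap L^4$. So $\|\md d_t\|/t\to\|\md\dot w\|$, and
$z_t\to z$ in $H^1$.
\end{rem}

\begin{rem}\rm
Instead of \eqref{H} it suffices to assume that $\|d_t\|\to0$, and that $w=0$ is
the only element of $X$ with $a(w,\cdot)=0$ on $X$. Indeed, since
$\md y\in L^4$, identity \eqref{energy} gives $\|d_t\|_1\le C(t+\|d_t\|)$.
Suppose that $\|d_t\|/t\to\infty$ along a sequence. By \eqref{small} and
Rellich's theorem, $e_t/\|d_t\|$ then has a weak limit point $w\in X$ with
$\|w\|=1$. Arguing as for \eqref{local} gives $a(w,\cdot)=0$ on $X$, a
contradiction. So again $\|w_t\|_1\le Ct$. The assumed injectivity gives
uniqueness in \eqref{lin}, and the Fredholm alternative replaces the
Lax--Milgram lemma.
\end{rem}

\section{Piola material derivative on $C^1$ domains}\label{sec4}
The limit $\dot w$ of $w_t/t$ is the {\bf Piola material derivative} of
\cite{gmz}. On a $C^2$ domain we have just found it: it equals $y'-Lu$ in $\oo$.
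In \cite[Theorem 3.2]{gmz} it is obtained on $C^1$ domains and characterized
through the transported equation. That equation is part of the statement, so the
usual change of variables is needed here. The energy argument does the rest.

In this section $u=y-g\in X$ is extended by zero and $y=g+u$ on $\rn$. We define
$w_t$ and $d_t$ as before. Put $Y_t:=g+\Psi_tu$ and
\[
R_t(w):=\alpha(\md Y_t,\md\Psi_tw)+(\md Y_t\,Y_t-f,\Psi_tw),\qquad w\in X .
\]

\begin{theorem}\label{rough}
Let $\oo$ be of class $C^1$. Then $w_t/t$ converges weakly in $X$ to the unique
solution $\dot w\in X$ of
\begin{equation}\label{mat}
a(\dot w,w)+R'(w)=0\qquad\forall w\in X .
\end{equation}
Here $R'(w):=\lim_{t\searrow0}R_t(w)/t$ is given, with $\xi:=\md g\,V+Mu$, by
\begin{multline*}
R'(w)=a(\xi,w)+\alpha(\md y,\md(Mw))
-\alpha\big(\md y\,(M+(\md V)^{\mathsf T}),\md w\big)\\
+(\md y\,y,Mw)-(\md y\,My,w)-(f,Lw).
\end{multline*}
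\end{theorem}
\begin{pf}
Let $G_t=(\md T_t)^{-1}$ and $Z_t=Y_t\circ T_t=g\circ T_t+B_tu$. By \eqref{B} and
\eqref{comp}, $Z_t=y+t\xi+o(t)$ in $H^1$. A change of variables gives
\[
R_t(w)=\alpha\big(\gamma_t\,\md Z_t\,G_tG_t^{\mathsf T},\md(B_tw)\big)
+(\gamma_t\,\md Z_t\,G_tZ_t,B_tw)-(f,\Psi_tw).
\]
At $t=0$ we have $R_0=0$, and the derivatives of $\gamma_tG_t$ and
$\gamma_tG_tG_t^{\mathsf T}$ are $-M$ and $-M-(\md V)^{\mathsf T}$. The product
rule, with Lemma \ref{piola}(b) for the last term, yields the formula for $R'$
and the bound $|R_t(w)|\le Ct\|w\|_1$.

Since $y_t=Y_t+d_t$ in $\oo_t$, equation \eqref{weak} reads
\begin{equation}\label{diff2}
\alpha(\md d_t,\md\Psi_tw)+\big(\md d_t\,(Y_t+d_t)+\md Y_t\,d_t,\Psi_tw\big)
=-R_t(w)\qquad\forall w\in X .
\end{equation}
For $w=w_t$ this is $Q_{Y_t}(d_t)=-R_t(w_t)$. As $Y_t\to y$ in $H^1$, Lemma
\ref{piola} and \eqref{H} give $(\kappa-o(1))\|w_t\|_1^2\le Ct\|w_t\|_1$. So
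$w_t/t$ is bounded, and as before it has the same weak limits as $d_t/t$. Divide
\eqref{diff2} by $t$ and use $\Psi_tw\to w$ in $H^1$. It follows that every weak
limit point solves \eqref{mat}, whose solution is unique by \eqref{H}.
\end{pf}

In the notation of \cite{gmz} we have $R_t=e(t,\tilde y)$, and \eqref{mat} is
equation (3.8) there. The source term of that paper should be read as
$F=f+\alpha\Delta g-\md g\,g$. We have written $R'$ out afresh because the last
sign in $F$ and the sign of the right side of the expanded equation (3.9) are
misprinted there.

\end{document}
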